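# When is scaling up models of language evolution easy? A threshold at Zipf's law for category-based grammars

Claude

*Autonomous unpublished manuscript*

## Abstract

Iterated Bayesian language learning is NP-hard in general, which raises the question of what realistic constraint could make it tractable. We show that Zipf's law is such a constraint for a broad class of models. In these models each of $V$ words belongs to one of a fixed number of categories, independently under the learner's bias, and an arbitrary noisy grammar maps the categories of a fixed number of words to a signal. Words are drawn independently, with frequency proportional to $\text{rank}^{-\alpha}$. Suppose that $\alpha\ge1$ and that a child hears at least $V$ utterances from a parent who uses every category regularly. Then, in every such model, the most probable language can be found exactly in almost linear time with high probability, and the posterior can be sampled to any inverse-polynomial accuracy in polynomial time. This remains true for polynomially many generations. For every $\alpha<1$ it fails for some model, assuming that sparse learning parity with noise is hard. Under the same assumption, $\alpha=1$ is the only exponent at which the lexicon of every model can be acquired efficiently from almost linear data. The results are asymptotic, and concern the transmission of grammars rather than their origin.

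**Keywords:** language evolution, iterated learning, Zipf's law, computational complexity, tractability

## Introduction

> *You shall know a word by the company it keeps!*
> Firth (1957, p. 11)

Bayesian models of cultural transmission are meant to explain languages with tens of thousands of words, but are usually simulated with a handful. Woensdregt et al. (2021) showed that there is a principled obstacle to closing this gap. The learning problem that the agents solve is NP-hard, even when their bias and production model are easy to compute. Woensdregt et al. recommended keeping the Bayesian form and searching for constraints on its inputs that provably make it tractable. They also suggested that the need for tractability might itself shape language. Both matters were left open.

Not every constraint would be informative. Learning is easy if children hear about every possible referent, but then there is no transmission bottleneck. It is also easy if words never interact, but then there is little grammar. A useful constraint should hold of real languages, leave the bottleneck in place, and allow words to interact freely.

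Here we study a constraint on how often words are used. Across languages, the frequency of the $i$-th most common word is roughly proportional to $i^{-\alpha}$, with $\alpha$ close to 1 (Zipf, 1949; Piantadosi, 2014). We consider arbitrary noisy grammars over a fixed number of word categories and a fixed utterance length, with independent words and an independent bias on their categories. On unconstrained data, learning in this class is NP-hard.

We prove that for $\alpha\ge1$ every model in the class is tractable on the data its own agents produce. The conditions are that there are at least as many utterances as words, and that the founding speakers use every category regularly. Most referents, and even most words, may go unheard. We also prove, under a standard cryptographic assumption, that no exponent below 1 gives this guarantee. The boundary of tractability for the class therefore lies at the exponent that natural languages approximate.

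## Models of language evolution

In iterated learning, each generation infers a language from the utterances of the previous one. Bayesian agents either choose the most probable language or sample one from their posterior (Griffiths & Kalish, 2007). Woensdregt et al. (2021) analysed the first kind of agent. We treat both.

Skewed frequencies have a long history in this literature, mainly in simulations of regularity and compositionality (Kirby, 2001; De Ponte et al., 2026). In experiments, very frequent markers act as anchors for learning grammar (Valian & Coulson, 1988), Zipfian input helps segmentation (Lavi-Rotbain & Arnon, 2022), and transmission makes flat distributions more skewed (Shufaniya & Arnon, 2022). Skew also has a cost, because learners must wait for the rare words (Blythe, Smith, & Smith, 2010). These studies do not address the complexity of Bayesian inference.

In computer science, our learning problem is a planted constraint satisfaction problem. With uniform frequencies, some of these problems appear to require far more data for efficient learners than for ideal ones (Feldman, Perkins, & Vempala, 2018). The closest result we know is by Wang, Dang, Lee, and Lyu (2026), who show that power-law frequencies help gradient-based learning of a particular composition task, with frequent items learned first. Our results cover every grammar in the class, locate the critical exponent, and solve the Bayesian problem itself. The last point requires handling the many words about which the data remain ambiguous.

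Several ingredients of our algorithms are borrowed. Guessing a few variables and inferring others from them follows Arora, Karger, and Karpinski (1999). Separating a well-determined core from a fragmented remainder follows Alon and Kahale (1997). Our sampler builds on the recursive ideas of Weitz (2006) and Anand and Jerrum (2022), and we estimate total probabilities from samples as in Jerrum, Valiant, and Vazirani (1986).

## Computational-level model of language evolution

There are $V$ words, listed by frequency rank, which learners know. Word $i$ has frequency

$$p_i=\frac{i^{-\alpha}}{\sum_{j=1}^V j^{-\alpha}},\qquad \alpha\ge0 .$$

A *referent* $r=(r_1,\dots,r_k)$ has $k\ge2$ slots, each filled by an independent draw from $p$. A *lexicon* $l$ assigns each word one of $q\ge2$ categories. Each *agent type* $t$ in a finite set $T$ has a *grammar* $P_t$, which gives a distribution over a finite signal set $S$ for each $k$-tuple of categories. The production model and the learner's bias are

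$$\Pr(s\mid r,l,t)=P_t\big(s\mid l(r_1),\dots,l(r_k)\big),\qquad \Pr(l,t)=\Pr(t)\prod_{i=1}^V\rho\big(l(i)\big).$$

All these probabilities are positive rationals. For the grammars, positivity expresses that production errors can occur. We also require that no grammar has redundant categories: for any two categories, there is some slot and some choice of categories for the other slots in which they give different signal distributions.

A *model* is a choice of $k,q,S,T$, the grammars, the type probabilities and $\rho$. It stays fixed as $V$ grows. Its grammars may concatenate morphemes from a finite inventory, mark agreement or harmony, or use an arbitrary table. The learner must infer both the grammar and the lexicon.

**LANGUAGE LEARNING**
*Input:* The number of words $V$ and a list $O$ of $b$ utterances, each a signal-referent pair.
*Output:* For a *maximizer*, a pair $(l,t)$ that maximizes
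$$\Pr(l,t\mid O)\propto\Pr(l,t)\prod_{(s,r)\in O}\Pr(s\mid r,l,t).$$
For a *sampler*, a pair drawn from this distribution.

**CULTURAL LANGUAGE EVOLUTION**
*Input:* A population of founders $(l,t)$, a positive fitness function, a bottleneck size $b$ and a number of generations.
*Output:* A sequence of populations of the same size. Each child chooses a parent in proportion to fitness, hears $b$ independent utterances from that parent, and solves LANGUAGE LEARNING.

We need one condition on parents. Let $m=\lceil\ln^2V\rceil$. A lexicon is *$\theta$-balanced* if every category contains one of the first $m$ words and has total frequency at least $\theta$. For $\alpha\ge1$ and large $V$, a lexicon drawn from the bias is $\theta$-balanced with probability as close to 1 as desired, provided the constant $\theta$ is small enough (Lemma S1).

## Computational complexity analyses

Restricting attention to these models does not by itself remove NP-hardness. Take $k=q=2$, a uniform bias, and a noisy signal reporting whether two categories differ. If $O$ lists the edges of a graph, each with the signal "different", then the most probable lexicons are the maximum cuts of the graph (Karp, 1972).

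We state the main theorems here and prove them in the supplementary materials below. A quantity is *negligible* if it vanishes faster than every inverse polynomial in $V$. Running times count arithmetic operations, on numbers of polynomial length.

**Theorem 1.** *Fix any model, $\alpha\ge1$ and $\theta>0$. Let $O$ consist of $b\ge V$ utterances from any parent with a $\theta$-balanced lexicon.*

*(a) An exact maximizer of the posterior can be found in time $b\,V^{o(1)}$, except with negligible probability.*

*(b) For any $\delta>0$, the posterior can be sampled in time polynomial in $b$ and $1/\delta$, with error at most $\delta$ plus a negligible term. The error is total variation distance, averaged over $O$. The degree of the polynomial does not depend on the model.*

Theorem 1 concerns the entire lexicon, including words heard once or never. When $b=V$, all but a vanishing fraction of the words are never heard. As in fixed-parameter tractability, a more complicated grammar does not raise the exponent of the running time. The algorithms do not depend on $\theta$, so they also serve for a parent drawn from the bias, with an additional failure probability of $o(1)$.

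The learner first guesses one very frequent anchor word for each category. It classifies the other frequent words by the utterances they share with the anchors. This leaves the rare words, which make up most of the vocabulary but a vanishing share of the tokens. A rare word that is heard often is nearly determined by its frequent companions. One that is heard seldom has few chances to meet another rare word. In both cases uncertainty is unlikely to spread.

**Theorem 2.** *Fix any model, $\alpha\ge1$ and $\theta>0$. Suppose that all founders are $\theta$-balanced, that fitness is computable in polynomial time, and that $b\ge V$, the population size and the number of generations are polynomially bounded in $V$. Then* CULTURAL LANGUAGE EVOLUTION *can be simulated in polynomial time. For maximizers, every child in the run is exact, except with negligible probability. For samplers, the whole history can be sampled within any inverse-polynomial total variation distance.*

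Balance is assumed only of the founders. Transmission preserves the part of it that the algorithms need, so each generation hands the next a tractable problem.

For the converse we use a standard assumption from cryptography (Alekhnovich, 2003; see Dao & Jain, 2024).

**Assumption (sparse learning parity with noise).** *For every $d$ there is a $k$ with the following property. Choose $x\in\{0,1\}^N$ uniformly, and choose $N^d$ independent uniform $k$-element sets of coordinates. Label each set with the sum of its bits modulo 2, flipped with probability $1/20$. Polynomial-size circuits distinguish these labelled sets from sets labelled by fair coins with advantage only $o(1)$.*

The usual conjecture is stronger, namely that any $k\ge3$ with $k>2d$ will do.

**Theorem 3.** *Under this assumption, for every $\alpha<1$ and $d\ge2$ there is a model, with one agent type and a uniform bias, for which the following holds. Let the parent be drawn from the bias, and let $V\ln V\le b\le V^d$. Then every polynomial-time algorithm*

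*(a) finds a maximizer of the posterior with probability $o(1)$;*

*(b) has error $1-o(1)$ as a posterior sampler;*

*(c) predicts the parent's binary signal for a new referent with probability at most $1/2+o(1)$.*

Part (c) applies to any learner, Bayesian or not. The data in Theorem 3 come from an ordinary parent, so the difficulty cannot be put down to unnatural inputs.

Finally, say that an exponent *supports efficient transmission* if every model has a polynomial-time learner, of any kind, with the following ability. From some number $b=V^{1+o(1)}$ of utterances by a parent drawn from the bias, it recovers the categories of all but $o(V)$ words, up to renaming the categories, with probability $1-o(1)$.

**Corollary 4.** *Under the same assumption, $\alpha=1$ is the only exponent that supports efficient transmission.*

With a steeper law, most words are not heard in time. With a flatter law, the words are heard but some grammars make the evidence impossible to use efficiently. Only this second claim needs the cryptographic assumption.

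## Discussion

Woensdregt et al. (2021) asked for explanatorily meaningful constraints under which Bayesian language evolution is tractable. For category-based grammars, Zipfian word use is one (Theorems 1 and 2). If the cryptographic assumption holds, no flatter power law can replace it (Theorem 3). Corollary 4 gives a precise form to their suggestion that tractability constrains language: efficient computation and economical use of data together single out the exponent 1. We have not shown that frequencies would evolve towards that exponent.

One may object that Theorem 1 allows a small probability of failure, whereas NP-hardness concerns all inputs. But the probability is taken over the model's own process of producing data, and the guarantee holds for every balanced parent. By Theorem 2, a whole population can go through polynomially many generations without meeting an input on which the algorithm fails.

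A second objection is that the models are still idealized. They have independent words, a fixed number of categories and an independent bias. They do not include compression-based biases, speakers who reason about the whole lexicon, or holistic founders. The proofs also need $V$ to be large relative to the model, with constants too weak to give useful estimates for human vocabularies.

Third, the threshold belongs to the class of models as a whole. The hard model in Theorem 3 uses longer utterances as $\alpha$ approaches 1. A particular grammar may remain tractable under flatter laws.

The analysis also says something about what scales up. In the setting of Theorem 2, the grammar and the categories of frequent words survive unchanged, up to renaming, for any polynomial number of generations. Change is confined to rare words. The convergence to the prior that is seen in small simulations therefore takes more than polynomial time in these models. This suggests studying histories in which a grammar forms while the vocabulary is small, and is then carried along as the vocabulary grows.

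## Supplementary materials: Proofs

### Notation

Throughout, $V$ is sufficiently large. The positive constants $\gamma$ and $C$ depend only on the model, $\alpha$ and $\theta$, and may change between occurrences. We write $p(D)$ for the total frequency of a set of words $D$. Until the proof of Theorem 3, we assume $\alpha\ge1$ and $b\ge V$.

Let the integer $\lambda\ge2$ bound the ratio of any two signal probabilities in the model, of any two values of $\rho$, and of any two type probabilities. The model contains finitely many signal distributions. Hence there is a $\kappa>0$ such that any two of them, $P$ and $P'$, satisfy

$$\mathbb E_{s\sim P}\sqrt{P'(s)/P(s)}\;\le\;\begin{cases}1&\text{if }P'=P,\\ 1-\kappa&\text{otherwise.}\end{cases}\tag{1}$$

Call word $i$ *frequent* if $b\,p_i\,p_m^{k-1}\ge\ln^2V$, and *rare* otherwise. Let $F$ be the set of frequent words.

**Lemma S1.** *There is a constant $K$ such that every word with $i^\alpha\le b/\ln^KV$ is frequent. In particular, the first $m$ words are frequent, and the rare words have total frequency at most some positive $\tau=\tau(V)\to0$. Moreover, for every $\eta>0$ there is a $\theta>0$ such that a lexicon drawn from the bias is $\theta$-balanced with probability at least $1-\eta$.*

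*Proof.* The denominator of $p_i$ is at most $1+\ln V$, so $1/p_m$ is at most a fixed power of $\ln V$. This gives $K$. Rare words therefore have rank above $(V/\ln^KV)^{1/\alpha}$. For $\alpha>1$ their total frequency is bounded by a vanishing tail of a convergent series. For $\alpha=1$ it is at most $(1+K\ln\ln V)/\ln V$.

Let $\rho_0=\min_c\rho(c)$. The probability that some category misses the first $j$ words is at most $q(1-\rho_0)^j$. For $\alpha>1$, take a large constant $j$ and note that $p_j$ is bounded away from zero. For $\alpha=1$, take $j=m$. The total frequency of category $c$ has mean $\rho(c)$ and variance at most $\sum_ip_i^2=O(1/\ln^2V)$, so Chebyshev's inequality allows $\theta=\rho_0/2$. ∎

Let the parent be $(l^*,t^*)$. Since $\tau\to0$, balance implies the following condition, which is all we use:

> $(*)$ Every category contains one of the first $m$ words, and its frequent words have total frequency at least $\theta/2$.

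### The frequent words

A *core* is a pair $(t,y)$ consisting of a type and an assignment of categories to $F$. A core is a *copy* if there is a permutation $\sigma$ of the categories such that $y=\sigma\circ l^*$ on $F$ and

$$P_t\big(\cdot\mid\sigma(c_1),\dots,\sigma(c_k)\big)=P_{t^*}(\cdot\mid c_1,\dots,c_k)\quad\text{for all }c_1,\dots,c_k .$$

There are at most $|T|\,q!$ copies. Given one, we can list them all by trying every type and permutation.

**Lemma S2.** *Assume $(*)$. Except with negligible probability, all of the following hold.*

1. *The core of every posterior maximizer is a copy.*
2. *The cores that are not copies have negligible total posterior probability.*
3. *On the utterances containing only frequent words, the copies have strictly higher likelihood than all other cores.*

*Proof.* Fix a core $(t,y)$ that is not a copy. We will choose a copy $(t',y')$, a nonempty set $D\subseteq F$ outside which $y=y'$, and a function $X$ of one utterance, such that

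$$\mathbb E X\le1-\gamma\,p(D).\tag{2}$$

For an utterance containing only frequent words, $X$ is the square root of its likelihood under $(t,y)$ divided by its true likelihood. The true likelihood equals the likelihood under any copy. The remaining choices depend on two cases.

*Case 1: some copy $(t,y')$ of the same type differs from $y$ on a set $D$ with $p(D)\le\theta/4$.* For an utterance containing a rare word, put $X=\sqrt\lambda$ if it also contains a word of $D$, and $X=1$ otherwise. The first event has probability at most $k^2\tau\,p(D)$.

For each $i\in D$, some slot and context of categories distinguish $y(i)$ from $y'(i)$ under $P_t$. Put $i$ in that slot, and fill the other slots with words of $F\setminus D$ from the required categories. Such referents have probability at least $p_i(\theta/4)^{k-1}$, and these events are disjoint for different $i$. By (1),

$$\mathbb EX\le1-\kappa(\theta/4)^{k-1}p(D)+\sqrt\lambda\,k^2\tau\,p(D).$$

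Since $\tau\to0$, this gives (2).

*Case 2: there is no such copy.* Let $(t',y')$ be the parent's core and let $D=F$. Put $X=\sqrt\lambda$ for every utterance containing a rare word.

Let $\xi=\theta/(4q^2)$. Call a pair of categories $(c,a)$ *heavy* if the frequent words with $l^*(i)=c$ and $y(i)=a$ have total frequency at least $\xi$. By $(*)$, every $c$ is the first entry of a heavy pair. We claim that there are heavy pairs $(c_1,a_1),\dots,(c_k,a_k)$ with

$$P_{t^*}(\cdot\mid c_1,\dots,c_k)\ne P_t(\cdot\mid a_1,\dots,a_k).$$

Suppose not. If $(c,a)$ and $(c',a)$ were both heavy with $c\ne c'$, then $c$ and $c'$ would be interchangeable in every context of $P_{t^*}$, which is excluded. So each $a$ occurs in at most one heavy pair, and the heavy pairs form a permutation $\sigma$. Then $(t,\sigma\circ l^*|_F)$ is a copy. It differs from $y$ on total frequency at most $q^2\xi=\theta/4$, contradicting the case assumption.

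The claim and (1) give $\mathbb EX\le1-\kappa\xi^k+\sqrt\lambda\,k\tau$, which again implies (2).

*Summing over cores.* Put $\varepsilon_{t,y}=\lambda^{|D|+1}\big(\prod X\big)^2$, with the product taken over all $b$ utterances. By construction, for every assignment $z$ to the rare words,

$$\Pr(t,y,z\mid O)\le\varepsilon_{t,y}\,\Pr(t',y',z\mid O).\tag{3}$$

The factor $\varepsilon_{t,y}$ also bounds the likelihood ratio on the utterances containing only frequent words, because $X\ge1$ on the others.

The utterances are independent, and frequent words have $bp_i\ge\ln^2V$. Hence (2) gives $\mathbb E\prod X\le e^{-\gamma|D|\ln^2V}$. At most $C(qV)^j$ cores have $|D|=j$, so

$$\mathbb E\sum_{(t,y)}\sqrt{\varepsilon_{t,y}}\;\le\;\sum_{j\ge1}C(qV)^j\lambda^{j}e^{-\gamma j\ln^2V}=e^{-\Omega(\ln^2V)} .$$

By Markov's inequality, $\sum\sqrt{\varepsilon_{t,y}}$ is negligible except with negligible probability. The same then holds for $\sum\varepsilon_{t,y}$. Statements 1 and 2 follow from (3), and statement 3 from the remark after it. ∎

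**Lemma S3.** *Assume $(*)$. The copies can be found in time $O(b\,m^q)$, except with negligible probability.*

*Proof.* Try every type $t$ and every list of $q$ distinct anchors among the first $m$ words. Assign category $c$ to the $c$-th anchor. For each other frequent word $i$, collect the utterances in which $i$ fills one slot and anchors fill the rest. Give $i$ a category that maximizes the likelihood of these utterances under $t$. This yields at most $|T|m^q$ candidate cores, each in time $O(b)$.

By $(*)$, one guess has the parent's type and correctly labelled anchors. Consider this guess, a frequent word $i$ that is not an anchor, and a category $a\ne l^*(i)$. Some referent made of $i$ and anchors distinguishes $a$ from $l^*(i)$, and it has probability at least $p_ip_m^{k-1}$. Apply Markov's inequality to the square root of the likelihood ratio. By (1), the probability that $a$ does at least as well as $l^*(i)$ is at most

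$$(1-\kappa p_ip_m^{k-1})^b\le e^{-\kappa\ln^2V}.$$

A union bound over $i$ and $a$ shows that the parent's core is a candidate, except with negligible probability.

Select a candidate with the highest likelihood on the utterances containing only frequent words. By Lemma S2 it is a copy, and we list the other copies from it. ∎

### The rare words

Fix a copy $(t,y)$ with permutation $\sigma$. Put $z_i^*=\sigma(l^*(i))$ for each rare word $i$. The data are then distributed as if produced by $(t,y,z^*)$.

An utterance is *clean for* a rare word $i$ if $i$ fills one slot and frequent words fill the rest. It is *tangled* if at least two slots hold rare words, possibly the same word. Let $n_i$ be the number of tangled utterances containing $i$. Let $g_i(a)$ be $\rho(a)$ times the likelihood of the clean utterances for $i$ when $i$ has category $a$. Given the core, the posterior on the rare words is

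$$\mu(z)\;\propto\;\prod_ig_i(z_i)\prod_{(s,r)\text{ tangled}}\Pr(s\mid r,t,y,z).\tag{4}$$

Let $\hat a_i$ maximize $g_i$, and define

$$W_i=\lambda^{n_i}\sum_{a\ne\hat a_i}\frac{g_i(a)}{g_i(\hat a_i)} .$$

These quantities can be computed from the data and the copy in time $O(b)$. The number $W_i$ bounds the odds against $\hat a_i$, whatever categories the other words have.

Two rare words are *neighbours* if they share an utterance. A *path* is a sequence of distinct rare words in which consecutive words are neighbours. For $j\ge0$ define

$$A_j=\sum_{\text{paths }(i_0,\dots,i_j)}\ \prod_{h=0}^j(1+n_{i_h})\,W_{i_h}.$$

**Lemma S4.** *Assume $(*)$. Then $\mathbb EA_j\le V\,C^{j+1}\tau^j$ for all $j\ge0$. In particular, $\mathbb E\sum_jA_j=O(V)$.*

*Proof.* We first note that

$$(1+n_i)W_i\le q\,\lambda^{2n_i}\sum_{a\ne z_i^*}\sqrt{g_i(a)/g_i(z_i^*)}.\tag{5}$$

Indeed, $1+n_i\le\lambda^{n_i}$. If $\hat a_i=z_i^*$, each ratio in $W_i$ is at most 1 and hence at most its square root. Otherwise $W_i\le q\lambda^{n_i}$, and the term $a=\hat a_i$ in (5) is at least 1.

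Fix distinct rare words $i_0,\dots,i_j$, and let $I$ be their set. Multiply (5) over $I$ and expand. There are at most $q^{j+1}$ terms, one for each choice of categories $a_i\ne z_i^*$. Each term is at most $(q\sqrt\lambda)^{j+1}\prod X$, where the product is over the utterances and $X$ is now defined as follows:

- If the utterance is clean for some $i\in I$, then $X$ is the square root of its likelihood ratio for $a_i$ against $z_i^*$.
- If it is tangled and contains a word of $I$, then $X=\lambda^{2k}$.
- Otherwise $X=1$.

For each $i\in I$, some slot and context distinguish $a_i$ from $z_i^*$. By $(*)$, a clean utterance of that form has probability at least $p_i(\theta/2)^{k-1}$. A tangled utterance meeting $I$ has probability at most $k^2\tau\,p(I)$. So (1) gives

$$\mathbb EX\le1-\kappa(\theta/2)^{k-1}p(I)+\lambda^{2k}k^2\tau\,p(I)\le1-\gamma\,p(I),\tag{6}$$

where we may take $\gamma\le1/2$.

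If the sequence is a path, it has a *witness* among the $kb$ slots of the data. A witness specifies, for each $h<j$, slots $u_h$ and $v_h$ of one utterance that hold $i_h$ and $i_{h+1}$. Since the words are distinct, these slots are all distinct, except that $u_h$ may equal $v_{h-1}$.

Choose the slots in order. The slot $u_h$ either equals $v_{h-1}$ or is one of at most $kb$ new slots, each holding $i_h$ with probability $p_{i_h}$. The slot $v_h$ is one of at most $k$ new slots, each holding $i_{h+1}$ with probability $p_{i_{h+1}}$. The probabilities of all possible witnesses therefore sum to at most

$$\prod_{h<j}(1+kbp_{i_h})\,k\,p_{i_{h+1}}.\tag{7}$$

A given witness involves at most $j$ utterances, on which $X\le\lambda^{2k}$. The other utterances are independent of it. By (6), the expectation of $\prod X$ conditional on the witness is at most

$$(2\lambda^{2k})^j\big(1-\gamma p(I)\big)^b\le(2\lambda^{2k})^j\prod_{i\in I}e^{-\gamma bp_i}.\tag{8}$$

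The function $(1+kx)e^{-\gamma x}$ is bounded for $x\ge0$. Multiplying (7) by (8), we find that the expected contribution of our sequence to $A_j$ is at most $C^{j+1}p_{i_1}\cdots p_{i_j}$. Summing over $i_0$ gives a factor of at most $V$, and summing over each other rare word gives a factor of at most $\tau$. The final claim follows because $C\tau\le1/2$ for large $V$. ∎

### Proof of Theorem 1(a)

By Lemmas S2 and S3, it suffices to maximize (4) for each copy and return the complete hypothesis with the highest posterior.

If $W_i<1$, changing $z_i$ from any other category to $\hat a_i$ strictly increases (4). Fix every such word to $\hat a_i$, and call the remaining rare words *open*. A path of $j+1$ open words forces $A_j\ge1$. Take

$$j=\Big\lceil\ln V\big/\sqrt{\ln(1/\tau)}\Big\rceil .$$

By Lemma S4, such a path exists with probability at most $VC^{j+1}\tau^j$, which is negligible. Also $j=o(\ln V)$, so $q^j=V^{o(1)}$.

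Build a depth-first search forest of the neighbour graph on the open words. Except with negligible probability, each branch has at most $j$ words; otherwise we abort. In such a forest, every edge of the graph joins a word to one of its ancestors. The open words of any utterance therefore lie on one branch. Assign the utterance to the deepest of them. Utterances without open words contribute constant factors.

Now optimize recursively. Given the categories of a word's ancestors, try its $q$ categories, evaluate its factor $g_i$ and the tangled utterances assigned to it, and optimize its subtrees independently. Each word is evaluated at most $q^j$ times, so this finds an exact maximum in time $O(bq^j)$. Together with Lemma S3, the total time is $b\,V^{o(1)}$. ∎

### Proof of Theorem 1(b)

We first sample exactly from $\mu$ for a given copy. Let $\phi$ be a partial assignment to the rare words that leaves $i$ unassigned. The procedure $\mathrm{Draw}(i,\phi)$ repeats the following round until it returns.

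1. Propose $\hat a_i$ with weight 1, and each other category $a$ with weight $\lambda^{n_i}g_i(a)/g_i(\hat a_i)$. If the proposal is $\hat a_i$, return it.
2. Otherwise, temporarily extend $\phi$ by setting $z_i=\hat a_i$. Assign the unassigned neighbours of $i$ one at a time by recursive calls, each conditional on the assignments so far. Let $R$ be the likelihood of the tangled utterances containing $i$ with $z_i=a$, divided by their likelihood with $z_i=\hat a_i$. Discard the temporary assignments, and return $a$ with probability $R\lambda^{-n_i}\le1$.

*Correctness.* We show by induction on the number of unassigned words that the procedure returns $a$ with probability $\mu(z_i=a\mid\phi)$. By the induction hypothesis, the neighbours in step 2 have their correct joint distribution given $\phi$ and $z_i=\hat a_i$. By (4),

$$\mathbb ER=\frac{\mu(z_i=a\mid\phi)/g_i(a)}{\mu(z_i=\hat a_i\mid\phi)/g_i(\hat a_i)} .$$

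One round therefore returns any given category $a$, including $\hat a_i$, with probability

$$\frac{1}{1+W_i}\cdot\frac{\mu(z_i=a\mid\phi)}{\mu(z_i=\hat a_i\mid\phi)} .$$

This is proportional to the required probability. The rounds are independent, so the procedure terminates with probability 1 and has the required distribution.

*Cost.* Fix the data. The expected number of rounds is at most $1+W_i$, and each round reaches step 2 with probability $W_i/(1+W_i)$. So step 2 is executed at most $W_i$ times in expectation. Each execution costs $O(1+n_i)$, apart from executions of step 2 in nested calls.

Word $i$ stays assigned during the nested calls, so every chain of nested calls follows a path. By induction, the expected cost of $\mathrm{Draw}(i,\phi)$ is at most a constant times one plus the contribution to $\sum_jA_j$ of the paths starting at $i$. This bound holds for every $\phi$.

Drawing all rare words in turn thus gives an exact sample from $\mu$ at expected cost $O(V+\sum_jA_j)$. By Lemma S4, this is $O(V)$ on average over the data.

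*Choosing the copy.* It remains to estimate the posterior weights of the constantly many copies. For each copy, go through the rare words in order. At word $i$, call Draw $O(V^2\delta^{-2}\ln(V/\delta))$ times, conditional on the categories fixed so far, and fix $z_i$ to the commonest outcome.

By Hoeffding's inequality, with probability at least $1-\delta$ all observed proportions are within $\delta/(2qV)$ of the true probabilities. Each chosen proportion is at least $1/q$, so their product estimates $\mu(z)$ within a factor $1\pm O(\delta)$. Dividing the prior times the likelihood of $(t,y,z)$ by this estimate gives the copy's unnormalized posterior weight, to the same relative accuracy.

Choose a copy in proportion to the estimated weights, and draw its rare words afresh. By Lemmas S2 and S3, the error is $O(\delta)$ plus a negligible term. The expected time spent sampling for the true copies is $O(V^3\delta^{-2}\ln(V/\delta))$. By Markov's inequality, cutting off the sampling after $V^4\delta^{-4}$ operations adds at most $\delta$ to the error for large $V$. Rescaling $\delta$ completes the proof. ∎

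### Proof of Theorem 2

The proofs above use only $(*)$, and their bounds are uniform over all parents that satisfy it. Condition $(*)$ depends only on the core, and it passes from a core to each of its copies with the same $\theta$. By Lemma S2, the child of a parent satisfying $(*)$ has a copy as its core, except with negligible probability.

There are polynomially many learning episodes. By induction and a union bound, except with negligible probability every agent has a copy of a founder's core and satisfies $(*)$. This holds however parents are selected.

For maximizers, apply Theorem 1(a) to each episode. For samplers, divide the permitted error by twice the number of episodes and use the result as $\delta$ in Theorem 1(b). Coupling the simulated and ideal histories one episode at a time bounds their distance by the sum of the errors. ∎

### Proof of Theorem 3

Choose an integer $d'>2d/(1-\alpha)$, and take the $k$ that the assumption provides for $d'$. Let the categories be the vectors in $\{0,1\}^k$, with a uniform bias. The signal for a referent $r$ is

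$$l(r_1)_1+l(r_2)_2+\dots+l(r_k)_k\pmod2,$$

flipped with probability $1/20$. Two categories that differ in coordinate $j$ are distinguished in slot $j$, so none is redundant.

We first prove the following claim: *a corpus of up to $2V^d$ utterances from a random parent cannot be distinguished in polynomial time, beyond advantage $o(1)$, from a corpus whose signals are fair coins.*

Let $n=\lfloor V^{(1-\alpha)/2}\rfloor$. Since $p_1=O(V^{\alpha-1})$, we have $p_1\le1/n$. Distribute the words among $n$ bins, always adding the next word to a lightest bin. The bin frequencies differ by at most $p_1$, so each is at most $2/n$. Write $B(i)$ for the bin of word $i$.

Take an instance of the parity problem with $N=kn$ coordinates, indexed by pairs (slot, bin). Choose independent uniform bits $u(i,j)$ for all words $i$ and slots $j$. Process each labelled set as follows.

1. Discard it unless it contains exactly one coordinate $(j,B_j)$ for each slot $j$.
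2. Keep it with probability $\prod_j\big(n\,p(B_j)/2\big)$.
3. For each $j$, draw a word $r_j$ from $B_j$ in proportion to frequency.
4. Output the referent $r$, with the original label plus $\sum_ju(r_j,j)$ modulo 2 as its signal.

A set survives step 1 with probability at least $k!/k^k$, and then survives step 2 with probability $2^{-k}$. By the choice of $d'$, the $N^{d'}$ sets yield at least $2V^d$ utterances with probability $1-o(1)$. Their slots are independent draws from $p$.

If the labels are noisy parities of $x$, the signals are those of the lexicon

$$l(i)_j=x_{(j,B(i))}+u(i,j)\pmod 2 .$$

This lexicon is uniform and independent of the referents and the noise. If the labels are fair coins, so are the signals. A polynomial-size circuit can carry out the transformation, up to negligible rounding error. The claim therefore follows from the assumption.

Say that a lexicon *fits* a corpus if its error-free signals agree with at least three quarters of the observed signals. If the signals are fair coins, the probability that any lexicon fits is at most $2^{kV}e^{-b/8}=o(1)$, by Hoeffding's inequality and $b\ge V\ln V$. Fitting is easy to check. So, by the claim, a polynomial-time algorithm finds a fitting lexicon for a real corpus with probability only $o(1)$.

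The parent's lexicon fits a real corpus with probability $1-o(1)$. Since the bias is uniform, every posterior maximizer agrees with at least as many signals as the parent does. This proves (a). A posterior sample has the same joint distribution with the corpus as the parent's lexicon, so it also fits with probability $1-o(1)$. This proves (b). For (c), apply the claim to $b+1$ utterances: when the last signal is a fair coin, any prediction of it succeeds with probability exactly $1/2$. ∎

### Proof of Corollary 4

For $\alpha=1$, take $b=\lceil V\ln^KV\rceil$. By Lemma S1 every word is frequent. Lemmas S1 and S3 then recover the whole lexicon, up to renaming, with probability $1-o(1)$.

For $\alpha>1$, the expected number of distinct words heard is at most $\sum_i\min(1,kbp_i)=O(b^{1/\alpha})=o(V)$. Given the data, the categories of the unheard words are still independent draws from $\rho$. Under each of the $q!$ renamings, any learner therefore misclassifies a constant fraction of the words with probability $1-o(1)$.

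For $\alpha<1$, use the model of Theorem 3 with $d=2$, and suppose that a successful learner exists. Any set of $o(V)$ words has total frequency $o(1)$ when $\alpha<1$. Hence, with probability $1-o(1)$, some renaming of the learner's output fits a further $V$ utterances from the parent. If the signals are fair coins, this happens with probability at most $q!\,e^{-V/8}$. Trying all renamings thus distinguishes the two kinds of corpus, contrary to the claim in the proof of Theorem 3. ∎

## References

Alekhnovich, M. (2003). More on average case vs approximation complexity. *Proceedings of FOCS*.

Alon, N., & Kahale, N. (1997). A spectral technique for coloring random 3-colorable graphs. *SIAM Journal on Computing, 26*.

Anand, K., & Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM Journal on Computing, 51*.

Arora, S., Karger, D., & Karpinski, M. (1999). Polynomial time approximation schemes for dense instances of NP-hard problems. *Journal of Computer and System Sciences, 58*.

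Blythe, R. A., Smith, K., & Smith, A. D. M. (2010). Learning times for large lexicons through cross-situational learning. *Cognitive Science, 34*.

Dao, Q., & Jain, A. (2024). Lossy cryptography from code-based assumptions. arXiv:2402.03633.

De Ponte, F., Gaines-White, E., Houghton, C., & Bullock, S. (2026). Evolving language compositionality in a frequency-structured meaning space. arXiv:2607.29642.

Feldman, V., Perkins, W., & Vempala, S. (2018). On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing, 47*.

Firth, J. R. (1957). A synopsis of linguistic theory, 1930–1955. In *Studies in linguistic analysis*. Blackwell.

Griffiths, T. L., & Kalish, M. L. (2007). Language evolution by iterated learning with Bayesian agents. *Cognitive Science, 31*.

Jerrum, M., Valiant, L., & Vazirani, V. (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science, 43*.

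Karp, R. M. (1972). Reducibility among combinatorial problems. In *Complexity of computer computations*. Plenum.

Kirby, S. (2001). Spontaneous evolution of linguistic structure: An iterated learning model of the emergence of regularity and irregularity. *IEEE Transactions on Evolutionary Computation, 5*.

Lavi-Rotbain, O., & Arnon, I. (2022). The learnability consequences of Zipfian distributions in language. *Cognition, 223*.

Piantadosi, S. T. (2014). Zipf's word frequency law in natural language: A critical review and future directions. *Psychonomic Bulletin & Review, 21*.

Shufaniya, A., & Arnon, I. (2022). A cognitive bias for Zipfian distributions? Uniform distributions become more skewed via cultural transmission. *Journal of Language Evolution, 7*.

Valian, V., & Coulson, S. (1988). Anchor points in language learning: The role of marker frequency. *Journal of Memory and Language, 27*.

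Wang, Z., Dang, X., Lee, J. D., & Lyu, K. (2026). The power of power law: Asymmetry enables compositional reasoning. Preprint (cited from memory; no proof here depends on it).

Weitz, D. (2006). Counting independent sets up to the tree threshold. *Proceedings of STOC*.

Woensdregt, M., Spike, M., de Haan, R., Wareham, T., van Rooij, I., & Blokpoel, M. (2021). Why is scaling up models of language evolution hard? *Proceedings of the 43rd Annual Meeting of the Cognitive Science Society*.

Zipf, G. K. (1949). *Human behavior and the principle of least effort*. Addison-Wesley.
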